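# Blind Source Separation—Equivalence to Score Matching Within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noiseless separation of a fixed number of iid sources from as many sensors is studied at finite sample size. The sources have bounded fourth moments. Their densities are non-Gaussian, bounded below on some interval, and fractionally smooth in $L^1$, all uniformly. Their Fisher information may be infinite. Under these assumptions, four results are proved.**

1) **Any estimator with crosstalk $\varepsilon$ at sample size $n$ can be converted into a rule that learns a nonlinearity $\varphi$ from $O(n)$ source samples. With constant probability, the sandwich variance of the admissible estimating function $\varphi(y_i)y_j$ is then $O(\varepsilon^2)$.**
2) **For every choice of a class of densities for each source, the minimax sample size of separation equals that of a scalar regularized score matching problem, within one logarithmic factor.**
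3) **The logarithm is necessary for some classes and absent for others.**
4) **Any $K$ estimators using $n$ observations are matched, at every source distribution, by one estimator using $O(n\log nK)$ observations. This estimator also reports valid error bounds.**

***Index Terms*—Blind source separation, estimating function, independent component analysis, minimax sample size, score matching.**

## I. Introduction

Let $\boldsymbol x=A\boldsymbol s$ be a mixture of $m$ independent sources, and let $\boldsymbol y=W\boldsymbol x$ be the output of a separating matrix. Amari and Cardoso [1] singled out the estimating functions $\varphi(y_i)y_j$, which they called admissible, and showed that more elaborate estimating functions cannot improve on the best of these. When $\varphi(y_i)y_j$ is used to estimate one crosstalk coefficient from $n$ observations, the sandwich formula gives the variance

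$$\frac{E[\varphi(s_i)^2]}{n\,E[\varphi'(s_i)]^2}.\tag{1.1}$$

That theory is local and asymptotic. It needs finite Fisher information, and its best $\varphi$ depends on the unknown density. It leaves a basic question open. Given $n$ observations and whatever is known about the sources, how accurate can *any* procedure be?

Later work answers this for particular classes. Chen and Bickel [4] attain the information bound for smooth densities, and Auddy and Yuan [2] obtain minimax rates under moment and kurtosis conditions. For the related location problem, finite-sample results are known in terms of smoothed Fisher information [8] and under symmetry and log-concavity [5], [17]. Compton and Valiant [5] also show that the two-point Hellinger bound is not attainable there in general. General procedures such as $\rho$-estimation [3] have risk bounds that include the cost of estimating the density. To our knowledge, no characterization for arbitrary source classes is available.

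The present paper gives one. It is expressed through the gain

$$G_h(\varphi;Y)=E\big[2h\varphi'(Y)-\varphi(Y)^2-h^2\varphi'(Y)^2\big].\tag{1.2}$$

The first two terms form the usual criterion for fitting a score function [6], [10], [15]. The third is a penalty of the kind used in [12]. For fixed $m$, and sources satisfying (A1)–(A4) of Section II, we prove the following.

1) If an estimator recovers a source with crosstalk $\varepsilon$ from $n$ observations, then a $\varphi$ with $G_\varepsilon\ge c/n$ can be learned from $O(n)$ unmixed samples (Theorem 1).
2) Conversely, any rule that learns such a $\varphi$ yields an estimator with crosstalk $\varepsilon$ from $O(n\log n)$ mixed observations (Theorem 2).
3) Hence the two problems have the same minimax sample size for every class, within a logarithm (Theorem 3). Neither bound can be improved in order (Theorem 5).
4) Adaptation among $K$ arbitrary estimators costs a factor $O(\log nK)$ in sample size, and the accuracy reached can be certified from the data (Theorem 4).

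Thus (1.1) governs all estimators at finite sample size, once $\varphi$ is required to be learnable and its slope $E[\varphi']$ to be estimable. The function $\varphi$ need not be close to the true score, which need not exist.

Several ideas are borrowed. Section III combines the hybrid argument [18] with Hoeffding's decomposition [9]. Replacing a many-sample test by a function of one observation is studied in [7] for specific classes and in [13] for circuits. The pilot estimator is Yeredor's [19]. Products $\varphi(y_i)\psi(y_j)$ go back to [11]. Accepting any parameter that passes a family of variance-normalized tests is also the strategy of [5].

## II. Separation and Score Matching as Finite-Sample Problems

### A. Sources and Accuracy

Fix $m\ge2$ and $\Lambda\ge1$. Let $\mathcal P$ be the set of densities $r$ on $\mathbb R$ such that

- (A1) $E[s]=0$, $E[s^2]=1$, and $E[s^4]\le\Lambda$;
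- (A2) $\|r(\cdot-u)-r\|_1\le\Lambda|u|^{1/\Lambda}$ for all $u$;
- (A3) $r\ge1/\Lambda$ on some interval of length $1/\Lambda$;
- (A4) the $L^1$ distance from $r$ to the standard normal density is at least $1/\Lambda$.

Jumps, poles, gaps in the support, and nowhere differentiable densities are allowed. Positive constants $c,C$ depend only on $m$ and $\Lambda$ and may change from line to line. Our estimators may use $m$ and $\Lambda$.

We observe iid copies of $\boldsymbol x=A\boldsymbol s$. The matrix $A$ is invertible, and $\boldsymbol s$ has independent components with densities $\boldsymbol r=(r_1,\dots,r_m)\in\mathcal P^m$. The crosstalk of a row vector $g$ relative to source $i$ is

$$d_i(g)=\Big(\sum_{j\ne i}g_j^2\Big)^{1/2}\Big/|g_i|,$$

with $d_i(g)=\infty$ if $g_i=0$.

Let $\boldsymbol\varepsilon\in(0,1/10]^m$. A matrix $W$ *has accuracy $\boldsymbol\varepsilon$ at $A$* if the rows of $WA$ can be ordered so that the $i$th has $d_i\le\varepsilon_i$ for every $i$. An estimator, possibly randomized, *attains $\boldsymbol\varepsilon$ at $\boldsymbol r$* if, for every $A$, its output has accuracy $\boldsymbol\varepsilon$ at $A$ with probability at least $3/4$.

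For a product $\mathcal R=\mathcal R_1\times\cdots\times\mathcal R_m$ of nonempty subsets of $\mathcal P$, let $N(\mathcal R,\boldsymbol\varepsilon)$ be the least sample size at which one estimator attains $\boldsymbol\varepsilon$ throughout $\mathcal R$.

Put $A_\theta=I+\theta e_1e_2^T$. Then

$$\text{no }W\text{ has accuracy }\boldsymbol\varepsilon\text{ at both }A_\theta\text{ and }A_{\theta'}\text{ if }3\varepsilon_1\le\theta-\theta'\le1.\tag{2.1}$$

Indeed, let $g$ be the row of $WA_{\theta'}$ assigned to source 1, scaled so that $g_1=1$. The same row of $WA_\theta$ is $g+(\theta-\theta')e_2^T$. It has $d_1\ge2\varepsilon_1$, and $d_k\ge1/1.1$ for $k\neq1$, so it cannot be assigned to any source.

### B. Learning a Nonlinearity

Let $\mathcal N_h$ be the set of functions with $|\varphi|\le1$ and Lipschitz constant at most $1/h$.

A *learner of size $n\ge2$* is a measurable, possibly randomized, rule that maps $n$ independent copies of $\boldsymbol s$ to a Lipschitz function $\varphi$. It *resolves $h\in(0,1]$ for source $i$* at $\boldsymbol r$ if, with probability at least $2/3$,

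$$\varphi\in\mathcal N_h\quad\text{and}\quad G_h(\varphi;s_i)\ge1/n.\tag{2.2}$$

The gain is evaluated on a fresh copy of $s_i$. A learner of size $n$ also serves as one of any larger size.

A learner is *scalar* if it sees only the copies of $s_i$. Let $n(\mathcal R_i,h)$ be the least size of a scalar learner that resolves $h$ at every density in $\mathcal R_i$. This quantity involves one source and no mixing matrix.

Since $2a-b\ge1/n$ with $b\ge0$ implies $a^2\ge b/n$, condition (2.2) gives

$$\frac{E[\varphi^2]}{nE[\varphi']^2}\le h^2,\qquad\frac{E[\varphi'^2]}{nE[\varphi']^2}\le1.\tag{2.3}$$

The first inequality bounds (1.1). The second says that the slope $E[\varphi']$ is at least as large as the standard error of its sample estimate.

We need two elementary properties. First, if $\varphi\in\mathcal N_h$ and $k\ge1$, then $\varphi/k$ belongs to both $\mathcal N_{kh}$ and $\mathcal N_{h/k}$, and

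$$G_{kh}(\varphi/k;Y)\ge G_h(\varphi;Y),\qquad G_{h/k}(\varphi/k;Y)\ge k^{-2}G_h(\varphi;Y).\tag{2.4}$$

Second, the average of $E[\varphi'(s_i+u)]$ over $u\in[0,\sqrt h]$ is at most $2/\sqrt h$. Comparing it with $E[\varphi'(s_i)]$ by (A2), we obtain

$$G_h(\varphi;s_i)\le Ch^{1/(2\Lambda)}\qquad(\varphi\in\mathcal N_h,\ h\le1).\tag{2.5}$$

In particular, a learner of size $n$ can resolve only values $h\ge n^{-C}$.

## III. From an Arbitrary Estimator to an Admissible Estimating Function

### A. Learning an Influence Function

An arbitrary estimator need not have a linear expansion. We linearize it by averaging over subsamples. We write $PH=\int H\,dP$.

*Lemma 1:* Let $P,Q$ be laws on $\mathbb R^m$, let $g:(\mathbb R^m)^n\to[0,1]$ be measurable, and put $\beta=Q^ng-P^ng$. Let $N\ge4n$ and $\alpha=n/N$. From $g$ and independent samples $X_1,\dots,X_N\sim P$ and $X'_1,\dots,X'_N\sim Q$, one can construct $H:\mathbb R^m\to[-1,1]$ such that

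$$E\big|N(Q-P)H-\beta\big|\le5\sqrt\alpha,\qquad E\big[(P+Q)H^2\big]\le16\alpha/N.\tag{3.1}$$

*Proof:* We may take $g$ symmetric. Let $U(y_1,\dots,y_N)$ be the average of $g$ over all subsets of size $n$.

Let $\nu_1,\dots,\nu_N$ be independent and uniform on $[0,1]$. For $\lambda\in(0,1)$, put $Y_t=X'_t$ if $\nu_t\le\lambda$, and $Y_t=X_t$ otherwise. The $Y_t$ are iid with law $P_\lambda=(1-\lambda)P+\lambda Q$. Write $U=U(Y_1,\dots,Y_N)$, and let $U_t(y)$ be its value when $Y_t$ is replaced by $y$. Define

$$H(y)=\frac1N\sum_{t=1}^N\int_0^1E_\nu[U_t(y)-U]\,d\lambda,$$

where $E_\nu$ averages over the $\nu_t$ only.

Fix $\lambda$. Let $E_t$ integrate out $(X_t,X'_t,\nu_t)$, and put $D_t=I-E_t$. The $D_t$ are commuting orthogonal projections in $L^2$. In Hoeffding's decomposition, the variance $w_k$ of the order-$k$ part of $U$ is that of the order-$k$ part of $g$ multiplied by $\binom nk/\binom Nk\le\alpha^k$. Since $k^2\alpha^k\le\alpha$,

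$$\operatorname{Var}U\le\sum_{t,t'}\|D_tD_{t'}U\|^2=\sum_{k\ge1}k^2w_k\le\alpha.\tag{3.2}$$

This also holds at $\lambda=0,1$. By symmetry, $\|D_tU\|^2\le\alpha/N$. With $\lambda_*=\min(\lambda,1-\lambda)$, every bounded function $q$ satisfies

$$\operatorname{Var}_Pq+\operatorname{Var}_Qq\le(P+Q)(q-P_\lambda q)^2\le\lambda_*^{-1}\operatorname{Var}_{P_\lambda}q.\tag{3.3}$$

It follows that

$$E\big[(P+Q)(U_t-U)^2\big]=E\big[(P+Q)(U_t-P_\lambda U_t)^2\big]+2\|D_tU\|^2\le\frac{2\alpha}{N\lambda_*}.$$

Minkowski's inequality and $\int_0^1\lambda_*^{-1/2}d\lambda=2\sqrt2$ give the second part of (3.1).

For the first part, note that $E_\nu U$ is affine in each of the $N$ switching probabilities. Hence

$$\frac d{d\lambda}E_\nu U=\sum_tE_\nu[U_t(X'_t)-U_t(X_t)].$$

Put $\Delta_t=U_t(X'_t)-U_t(X_t)-(Q-P)U_t$. Integrating over $\lambda$ gives

$$N(Q-P)H=U(X'_1,\dots,X'_N)-U(X_1,\dots,X_N)-\int_0^1E_\nu\sum_t\Delta_t\,d\lambda.\tag{3.4}$$

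We have $D_t\Delta_t=\Delta_t$, and the linear map $U\mapsto\Delta_t$ commutes with $D_{t'}$ for $t'\ne t$. Thus (3.3) gives $\|D_{t'}\Delta_t\|^2\le\|D_tD_{t'}U\|^2/\lambda_*$ for all $t,t'$. Therefore

$$\Big\|\sum_t\Delta_t\Big\|^2=\sum_{t,t'}\langle D_{t'}\Delta_t,D_t\Delta_{t'}\rangle\le\sum_{t,t'}\|D_{t'}\Delta_t\|^2\le\frac\alpha{\lambda_*}.$$

The integral in (3.4) thus has mean absolute value at most $2\sqrt{2\alpha}$. The other two terms have means $Q^ng$ and $P^ng$, and variances at most $\alpha$. ∎

### B. Projection onto the Admissible Part

In [1], the admissible part of an estimating function is found by orthogonal projection. Formula (3.6) below plays that role here: it multiplies a smoothed influence function by $s_2$ and averages out the other sources.

*Theorem 1:* Let $T$ be any estimator using $n$ observations. Fix $i$ and $\boldsymbol\varepsilon\in(0,1/10]^m$. There is a learner of size $10^9n$ that resolves $\varepsilon_i$ for source $i$ at every $\boldsymbol r\in\mathcal P^m$ at which $T$ attains $\boldsymbol\varepsilon$.

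*Proof:* Take $i=1$, $h=\varepsilon_1$, and $\theta=3h$. Let $P$ and $Q$ be the laws of $\boldsymbol s$ and $A_\theta\boldsymbol s$. The learner can sample from both.

Let $g$ be the probability, given the data, that the output of $T$ has accuracy $\boldsymbol\varepsilon$ at $A_\theta$. If $T$ attains $\boldsymbol\varepsilon$, then (2.1) gives $\beta\ge3/4-1/4=1/2$. Apply Lemma 1 with $N=10^6n$ to obtain $H$.

For a value $z=(z_2,\dots,z_m)$ of the other sources, put $u=\theta z_2$ and $q(y)=H(y,z)$. With expectations over $s_1$ only, define

$$\mu_z=E[q(s_1+u)-q(s_1)],\qquad v_z=E[q(s_1+u)^2+q(s_1)^2],$$

$$\bar v_z=\int_0^1E[q(s_1+tu)^2]\,dt.$$

The means of $\mu_z$ and $v_z$ over $z$ are $(Q-P)H$ and $(P+Q)H^2$.

Lemma 1 gives no control of $\bar v_z$. We therefore add a quadratic term that makes $\bar v_z$ contribute to the slope. Let

$$k_z(y)=\int_0^1\big\{q(y+tu)+(1-t)q(y+tu)^2\big\}\,dt.$$

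The function $uk_z$ is Lipschitz, and almost everywhere

$$(uk_z)'(y)=q(y+u)-q(y)+\int_0^1q(y+tu)^2dt-q(y)^2.$$

Consequently $|k_z|\le3/2$ and $|(uk_z)'|\le3$. Evaluating at $s_1$ and using $|q|\le1$, we also obtain

$$E[(uk_z)']\ge\mu_z+\bar v_z-v_z,\quad E[k_z^2]\le4\bar v_z,\quad E[\{(uk_z)'\}^2]\le6(v_z+\bar v_z).\tag{3.5}$$

Let $\langle\cdot\rangle$ denote the average over $N$ fresh copies of $z$, and put $a=1/500$. The learner outputs

$$\varphi(y)=\frac ah\langle uk_z(y)\rangle=3a\langle z_2k_z(y)\rangle.\tag{3.6}$$

With probability at least $0.96$, we have $\langle z_2^2\rangle\le25$. Then $\varphi\in\mathcal N_h$, and the Cauchy–Schwarz inequality gives

$$E[\varphi^2]\le900a^2\langle\bar v_z\rangle,\qquad h^2E[\varphi'^2]\le6a^2\langle v_z+\bar v_z\rangle.$$

Since $906a^2\le2a$, (3.5) yields

$$G_h(\varphi;s_1)\ge2a\langle\mu_z-2v_z\rangle.$$

Because $\mu_z^2\le2v_z$, the variance of $\langle\mu_z\rangle$ given $H$ is at most $2(P+Q)H^2/N$. Together with (3.1), this gives

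$$E\big|N\langle\mu_z-2v_z\rangle-\beta\big|\le5\sqrt\alpha+\sqrt{32\alpha}+32\alpha<0.012.$$

By Markov's inequality, $N\langle\mu_z-2v_z\rangle\ge1/4$ with probability at least $0.95$. Hence, with probability at least $0.9$, we have $\varphi\in\mathcal N_h$ and $G_h(\varphi;s_1)\ge1/(1000N)$. Only $3N$ copies of $\boldsymbol s$ were used. ∎

## IV. From Nonlinearities to an Estimator

The converse meets two difficulties. Unmixed samples are not available to the learner. Moreover, $h$ may be far smaller than $n^{-1/2}$, so a root-$n$ pilot need not lie in the region where an estimating equation is nearly linear.

### A. A Pilot Estimator

*Lemma 2:* There is an estimator $\tilde W$ using $N$ observations with the following property. For all $\boldsymbol r\in\mathcal P^m$, all $A$, and $0<t\le1$, the matrix $\tilde WA$ is within $t$ of a signed permutation matrix in operator norm, except with probability $C/(Nt^2)$.

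*Proof:* It suffices to obtain distance $Ct$ for small $t$. Whiten with the second moment matrix of half of the data. The new mixing matrix satisfies $A^TA=\hat\Sigma_s^{-1}$, where $\hat\Sigma_s$ is the sample second moment matrix of the sources. By (A1), $A$ is within $t$ of an orthogonal matrix $O$, except with probability $C/(Nt^2)$.

Following [19], put

$$M(\omega)=E[e^{\mathrm i\omega\cdot\boldsymbol x}]E[\boldsymbol x\boldsymbol x^Te^{\mathrm i\omega\cdot\boldsymbol x}]-E[\boldsymbol xe^{\mathrm i\omega\cdot\boldsymbol x}]E[\boldsymbol xe^{\mathrm i\omega\cdot\boldsymbol x}]^T.$$

Then $M(\omega)=AD(A^T\omega)A^T$, where $D(\xi)$ is diagonal with the bounded entries

$$\mu_j(\xi)=(\chi_j'^2-\chi_j\chi_j'')(\xi_j)\prod_{k\ne j}\chi_k(\xi_k)^2,$$

and $\chi_j$ is the characteristic function of $s_j$. By (A1), the sample version $\hat M$ from the other half of the data satisfies $E\|\hat M(\omega)-M(\omega)\|^2\le C/N$ for every $\omega$.

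Choose an orthogonal $B$ minimizing the $L^2(\{|\omega|\le2\})$ norm of the off-diagonal part of $B\hat MB^T$. Compare it with the choice $O^T$, and put $\Gamma=BO$. Except with probability $C/(Nt^2)$,

$$Ct^2\ge\int_{|\xi|\le1}\|\operatorname{off}(\Gamma D\Gamma^T)\|_F^2\,d\xi=\sum_k\sum_{j<l}\Gamma_{kj}^2\Gamma_{kl}^2\int_{|\xi|\le1}|\mu_j-\mu_l|^2d\xi.$$

The last integrals are bounded below on $\mathcal P^m$. To see this, note that (A1) and (A2) make $\mathcal P$ relatively compact in $L^1$. Its closure satisfies (A1) and (A4), and the integrals are continuous there because $s^2$ is uniformly integrable. If one of them vanished, restriction to the $j$th axis would give $(\log\chi_j)''=-1$ near zero. Then $s_j$ would be Gaussian, contrary to (A4).

Thus $\sum_j\Gamma_{kj}^4\ge1-Ct^2$ for every $k$, and the orthogonal matrix $\Gamma$ is within $Ct$ of a signed permutation matrix. Take $\tilde W$ to be $B$ times the whitening matrix. ∎

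### B. Running the Learners on Mixed Data

*Lemma 3:* Let $K$ learners of size $n$ be given, and suppose $\|A\|,\|A^{-1}\|\le2$. From $Cn$ observations one can construct a list $\Phi$ of at most $Kn^C$ continuous piecewise linear functions, each bounded by 1 and with at most $n^C$ knots, that has the following property. If some learner resolves $h$ for source $i$, then with probability at least $1-0.01/m$ the list contains a $\varphi\in\mathcal N_h$ with $G_h(\varphi;s_i)\ge1/(2n)$.

*Proof:* Let $\eta=n^{-p}$, where $p$ is a large integer depending on $m$ and $\Lambda$. Take $k_0$ batches of size $n$, where $2^{-k_0}\le0.01/m$. Run every learner on every batch of $B\boldsymbol x$, for every matrix $B$ with entries in $\eta\mathbb Z\cap[-3,3]$.

For one such $B$, the matrix $\Gamma=BA$ satisfies $\|\Gamma-I\|\le C\eta$. Let $\boldsymbol\xi$ be an independent standard normal vector. By (A2), adding $\sqrt\eta\,\boldsymbol\xi$ changes the law of $\boldsymbol s$, or of $\Gamma\boldsymbol s$, by at most $C\eta^{1/(2\Lambda)}$ in total variation. The two smoothed laws differ by at most $E|(\Gamma-I)\boldsymbol s|/\sqrt\eta\le C\sqrt\eta$.

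For large $p$, a batch of $B\boldsymbol x$ is therefore within $1/6$ of a batch of $\boldsymbol s$ in total variation. Each batch independently produces (2.2) with probability at least $1/2$.

Replace each output $\varphi$ by its linear interpolant on $\eta\mathbb Z\cap[-1/\eta,1/\eta]$, extended by constants. Discard functions not bounded by 1, and add the zero function. This is the list $\Phi$.

Interpolation preserves $\mathcal N_h$. On $[-1/\eta,1/\eta]$, it changes $\varphi$ by at most $\eta/h$ and replaces $\varphi'$ by its cell average $\Pi\varphi'$. The operator $\Pi$ is self-adjoint, and

$$(\Pi\varphi')^2\le\Pi(\varphi'^2),\qquad\|\Pi r_i-r_i\|_1\le2\Lambda\eta^{1/\Lambda},\qquad\Pr(|s_i|>1/\eta)\le\eta^2.$$

Hence the gain falls by at most $C(\eta^{1/\Lambda}+\eta/h)$. Since $h\ge n^{-C}$ by (2.5), this is less than $1/(2n)$ for large $p$. ∎

### C. Crosstalk Lowers the Gain or Creates a Correlation

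Given $\Phi$, let $\mathcal F_h$ consist of the members of $\mathcal N_h$ of the form

$$f(y)=\lambda\varphi(ay+t),\qquad\varphi\in\Phi,\quad|\lambda|\le1,\quad a,t\in\mathbb R.$$

At knots, $f'$ is computed from the right derivative of $\varphi$. For a random variable $Y$ with a density, put

$$S_h(Y)=\sup_{f\in\mathcal F_h}G_h(f;Y)\in[0,1],\qquad V_h(f;Y)=E[f(Y)^2+h^2f'(Y)^2].$$

The family is invariant under translation and reflection, and $G_h$ is linear in the law of $Y$. Hence $S_h(-Y)=S_h(Y)$, and

$$S_h(Y+Z)\le S_h(Y)\quad\text{for }Z\text{ independent of }Y.\tag{4.1}$$

A change of scale and (2.4) give, for $\rho>0$ and $k\ge1$,

$$S_h(\rho Y)=S_{h/\rho}(Y),\qquad S_h(Y)\le S_{kh}(Y)\le k^2S_h(Y).\tag{4.2}$$

Finally, for $f\in\mathcal F_h$, the inequality $G_h(f/2;Y)\le S_h(Y)$ reads

$$V_h(f;Y)\le4S_h(Y)-2G_h(f;Y).\tag{4.3}$$

Let $\boldsymbol s'=(s_2,\dots,s_m)$ and $Z=v\cdot\boldsymbol s'$, where $|v|=1$. Put $\ell=1/(6\Lambda\sqrt m)$. Some $|v_k|$ is at least $m^{-1/2}$, so by (A3) the density of $v_ks_k$ is at least $1/\Lambda$ on an interval of length $6\ell$. By Chebyshev's inequality, the rest of the sum falls in some interval of length $3\ell$ with probability at least $c$. Thus the density of $Z$ is at least a constant $c_0>0$ on an interval $J$ of length $3\ell$.

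Put $\kappa=c_0\ell/2$, and define the tent functions

$$\psi_t(z)=(1-2|z-t|/\ell)_+.$$

*Lemma 4:* Let $X=\rho s_1$ and $Y=X+\theta Z$, with $\rho,\theta>0$. Put $S=S_h(X)$. If $S_h(Y)>(1-\kappa)S$, then there are $f\in\mathcal F_h$ and $t$ such that

$$E[f(Y)^2]\le4S,\qquad\big|\operatorname{Cov}\{f(Y),\psi_t(Z)\}\big|\ge\frac{\kappa\ell}8\,\frac\theta h\,S.$$

*Proof:* Choose $f$ with $G_h(f;Y)\ge(1-\kappa)S$. The first claim follows from (4.1) and (4.3). Put

$$F(z)=E[f(X+\theta z)],\qquad e(z)=S-G_h(f;X+\theta z).$$

Translation invariance gives $e\ge0$, and $E[e(Z)]\le\kappa S$. Hence $\int_Je\le\kappa S/c_0=\ell S/2$.

The function $F$ is Lipschitz. By (1.2), almost everywhere,

$$\frac{2h}\theta F'(z)=2hE[f'(X+\theta z)]\ge S-e(z).$$

Therefore $F(z')-F(z)\ge\theta\ell S/(4h)$ whenever $z$ is in the first third of $J$ and $z'$ is in the last third.

Take the two tents supported on these thirds. Each has $E[\psi(Z)]\ge\kappa$. Their weighted means $E[F(Z)\psi(Z)]/E[\psi(Z)]$ differ by at least $\theta\ell S/(4h)$. One of these means differs from $E[f(Y)]$ by at least half that amount. Multiplying by $E[\psi(Z)]$ proves the second claim. ∎

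The lemma holds for all $\theta>0$, so no local expansion in $\theta$ is needed.

### D. The Estimator

*Theorem 2:* Let $K$ learners of size $n$ be given. There is an estimator using at most $Cn\log(nK)$ observations that outputs a matrix $W$ and, for each row, a radius in $(0,\infty]$. For every $\boldsymbol r\in\mathcal P^m$ and every $A$, with probability at least $0.9$, the rows can be ordered so that for all $i$:

1) the $i$th row of $WA$ has crosstalk $d_i$ at most its radius $R_i$;
2) $R_i\le h$ for every $h$ that one of the learners resolves for source $i$ at $\boldsymbol r$.

*Proof:* Put

$$N=\lceil C_*n\log(nK)\rceil,\qquad\tau^2=C_0\log(KN)/N.$$

Large constants are chosen in the order $C_0,C_1,L,C_*$. Taking $C_*$ large makes $n\tau^2$ as small as we wish. In particular, $\tau\le1/10$.

*Step 1: Preparation.* Apply Lemma 2 to $N$ observations, and replace $\boldsymbol x$ by $\tilde W\boldsymbol x$. With probability at least $0.99$, the new mixing matrix is within $\tau$ of a signed permutation matrix. Next, apply Lemma 3 to fresh data.

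For each source for which some value is resolved, fix a resolved value $h_i$ that is at most twice the infimum of such values. With probability at least $0.99$, all these sources satisfy

$$S_{h_i}(s_i)\ge1/(2n).\tag{4.4}$$

Condition on the data used so far, and suppose both events hold. After relabeling the sources and changing signs, $\|A-I\|\le\tau$. Let $\hat E$ denote the average over $N$ further observations. Hats denote the corresponding sample quantities.

*Step 2: Uniform deviations.* Consider the functions

$$f(w\cdot\boldsymbol x),\quad hf'(w\cdot\boldsymbol x),\quad\psi_t(w'\cdot\boldsymbol x),\quad f(w\cdot\boldsymbol x)\psi_t(w'\cdot\boldsymbol x)$$

and their squares, for all $h>0$, $f\in\mathcal F_h$, $w,w'\in\mathbb R^m$, and $t$. We claim that, with probability at least $0.99$, every such function $q$ satisfies

$$|\hat Eq-Eq|\le\tau(Eq^2)^{1/2}+\tau^2.\tag{4.5}$$

We use [14, Theorem 6]. Suppose a class of $[0,1]$-valued functions has, on any $2N$ points, a cover in maximum norm of radius $1/N$ and size $M$. Let $N\ge16$ and $\gamma=\log(10M/\delta)$. Then, with probability at least $1-\delta$, every member satisfies

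$$Eq-\hat Eq\le\big(18\gamma\,\widehat{\operatorname{Var}}(q)/N\big)^{1/2}+15\gamma/(N-1).$$

For fixed $\varphi$ and $\boldsymbol x$, our functions are piecewise polynomials of bounded degree in at most $2m+5$ real parameters. On $2N$ points, their values are determined to within $1/N$ by the signs of $N^C$ polynomials of bounded degree. These record the piece in use and compare each piece with each multiple of $1/N$ in $[-1,1]$. Any $p$ polynomials of degree at most $d$ in $k$ variables have at most $(C'dp)^k$ sign patterns, with $C'$ absolute [16]. Hence $M\le KN^C$.

Apply the cited inequality to $(1\pm q)/2$ and to $1-q^2$. The latter gives $\hat Eq^2\le2Eq^2+C\gamma/N$. The former then gives (4.5) when $C_0$ is large. We assume (4.5) from now on.

For $Y=w\cdot\boldsymbol x$ with $w\ne0$, (4.5) implies $|\hat G_h-G_h|\le4\tau\sqrt{V_h}+4\tau^2$. Write $e=S_h-G_h\ge0$. By (4.3), $V_h\le2S_h+2e$. Since $-e+4\tau\sqrt{2e}\le8\tau^2$, taking suprema over $f$ gives

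$$S_h-6\tau\sqrt{S_h}-4\tau^2\le\hat S_h\le S_h+6\tau\sqrt{S_h}+12\tau^2.$$

Therefore

$$\big|\hat S_h(Y)^{1/2}-S_h(Y)^{1/2}\big|\le7\tau.\tag{4.6}$$

*Step 3: Definition.* We describe the first row; the others are treated alike. Let $\boldsymbol x'=(x_2,\dots,x_m)$. For $b\in\mathbb R^{m-1}$ with $|b|\le2\tau$, put

$$y_b=x_1+b\cdot\boldsymbol x',\qquad\hat\sigma_h=\sup_{|b|\le2\tau}\hat S_h(y_b)^{1/2}.$$

Let $R$ be the smallest $h\in\{1,1/2,1/4,\dots\}$ with $\hat\sigma_h\ge L\tau$. Accept $b$ if

$$\hat S_R(y_b)^{1/2}\ge\hat\sigma_R-20\tau\tag{4.7}$$

and, for all $f\in\mathcal F_R$, unit vectors $v$, and $t$,

$$\big|\widehat{\operatorname{Cov}}\{f(y_b),\psi_t(v\cdot\boldsymbol x')\}\big|\le C_1\tau\big\{(\hat Ef(y_b)^2)^{1/2}+\tau\big\}.\tag{4.8}$$

Output the row $(1,b^T)\tilde W$ for an accepted $b$, with radius $R$. The conditions are semialgebraic in $b$, the data, and the knot values, so the choice can be made measurably. If $R$ is undefined or no $b$ is accepted, output $b=0$ with radius $\infty$.

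*Step 4: The radius is small.* Write $y_b=\rho_bs_1+\theta_b\cdot\boldsymbol s'$. Since $\|A-I\|\le\tau$, we have $|\rho_b-1|\le2\tau$. Moreover, $\theta_{b^*}=0$ for some $|b^*|\le\tau/(1-\tau)\le2\tau$.

Put $\sigma_h=S_h(s_1)^{1/2}$. By (4.2),

$$\big|S_h(\rho_bs_1)^{1/2}-\sigma_h\big|\le3\tau.\tag{4.9}$$

Combining this with (4.1) and (4.6), we obtain

$$\sigma_h-10\tau\le\hat S_h(y_{b^*})^{1/2}\le\hat\sigma_h\le\sigma_h+10\tau.\tag{4.10}$$

By (2.5), $\hat\sigma_h<L\tau$ for all sufficiently small $h$. If some value is resolved for source 1, take a dyadic $h\in(h_1/4,h_1/2]$. By (4.2) and (4.4), $\sigma_h^2\ge1/(32n)$. This exceeds $(L+10)^2\tau^2$ when $C_*$ is large. Hence $R$ is defined and $R\le h_1/2$, which is at most every resolved value.

*Step 5: The true row is accepted.* Suppose $R$ is defined. By (4.10), $b^*$ satisfies (4.7).

Write $\|f\|^2=E[f(y_b)^2]$. The difference $v\cdot\boldsymbol x'-v\cdot\boldsymbol s'$ has $L^2$ norm at most $\tau$, and $\psi_t$ has Lipschitz constant $2/\ell$. Together with (4.5), this gives, for every $b$,

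$$\big|\widehat{\operatorname{Cov}}\{f(y_b),\psi_t(v\cdot\boldsymbol x')\}-\operatorname{Cov}\{f(y_b),\psi_t(v\cdot\boldsymbol s')\}\big|\le C\tau(\|f\|+\tau),$$

$$\big|(\hat Ef(y_b)^2)^{1/2}-\|f\|\big|\le2\tau.$$

Since $y_{b^*}$ is independent of $\boldsymbol s'$, it satisfies (4.8) when $C_1$ is large. The same two bounds show that every accepted $b$ satisfies

$$\big|\operatorname{Cov}\{f(y_b),\psi_t(v\cdot\boldsymbol s')\}\big|\le C\tau(\|f\|+\tau).\tag{4.11}$$

*Step 6: Every accepted row is accurate.* Let $b$ be accepted. Put $\theta=|\theta_b|$ and $S=S_R(\rho_bs_1)$, and suppose $\theta>0$. From (4.6), (4.7), (4.9), and (4.10),

$$\sqrt S\ge(L-13)\tau,\qquad S_R(y_b)^{1/2}\ge\sqrt S-40\tau.$$

For large $L$, Lemma 4 therefore applies with $v=\theta_b/\theta$. Comparing its conclusion with (4.11) gives $\theta S/R\le C\tau\sqrt S$. Hence

$$\theta\le\frac{CR}{L-13}\le\frac R2$$

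when $L$ is large, since this $C$ does not depend on $L$. The crosstalk is $\theta/\rho_b\le R$.

The three exceptional events have total probability at most $0.03$, and $2N+Cn$ observations were used. ∎

## V. Sample Sizes and Adaptation

### A. The Equivalence

*Theorem 3:* Let $\mathcal R_1,\dots,\mathcal R_m$ be arbitrary nonempty subsets of $\mathcal P$, and let $\boldsymbol\varepsilon\in(0,1/10]^m$. Put $n^*=\max_in(\mathcal R_i,\varepsilon_i)$. Then

$$10^{-9}\,n^*\le N(\mathcal R,\boldsymbol\varepsilon)\le Cn^*\log n^*.\tag{5.1}$$

*Proof:* By Lemma 2, $N(\mathcal R,\boldsymbol\varepsilon)$ is finite. Apply Theorem 1 for source $i$ to an estimator of that sample size. Fix $r_j\in\mathcal R_j$ for $j\ne i$, and let the learner simulate those sources. It becomes a scalar learner that resolves $\varepsilon_i$ throughout $\mathcal R_i$. This proves the lower bound.

The upper bound is Theorem 2, applied to the $m$ optimal scalar learners. ∎

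The problem therefore splits source by source. The proof of Theorem 1 used only two mixing matrices, which differ in one entry. For the recovery of a given source, knowing the other source densities and all other entries of $A$ saves at most a logarithmic factor in sample size.

### B. One Estimator Matching Many

*Theorem 4:* Let $T_1,\dots,T_K$ be arbitrary estimators using $n\ge2$ observations. There is an estimator using at most $Cn\log(nK)$ observations that outputs a matrix and radii with the following property. For every $\boldsymbol r\in\mathcal P^m$ and every $A$, with probability at least $0.9$, its rows can be ordered so that $d_i\le R_i$ for all $i$, and

$$R_i\le\inf\{\varepsilon_i:\ \boldsymbol\varepsilon\in(0,1/10]^m\text{ is attained at }\boldsymbol r\text{ by some }T_k\}.$$

*Proof:* For each $k$, each $i$, and each $h=2^{-j}/10$, apply Theorem 1 to $T_k$ and the accuracy vector with $i$th entry $h$ and other entries $1/10$. By (2.5), only $0\le j\le C\log n$ need be considered. Halve each output. By (2.4), we obtain learners of size $4\cdot10^9n$ that resolve $h/2$ whenever the original ones resolve $h$.

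If $T_k$ attains $\boldsymbol\varepsilon$, one of these values $h$ lies in $[\varepsilon_i,2\varepsilon_i)$. The corresponding learner resolves $h/2\le\varepsilon_i$. Apply Theorem 2 to all these learners, whose number is at most $CK\log n$. ∎

The $T_k$ may be inconsistent outside the models for which they were designed, and the best one may differ from source to source. Given any countable list of procedures, take its first $n$ members at sample size $n$. The resulting procedure, with $Cn\log n$ observations, matches the $k$th member at sample size $n$ for all $n\ge\max(k,2)$ and all $\boldsymbol r\in\mathcal P^m$.

### C. Nearly Quantized Sources

As an example, suppose only that each source satisfies $|\chi(\omega)|\ge\delta$ at some unknown frequency $\omega\ge\Omega\ge1$. This describes a signal with a weak trace of quantization of unknown step.

By (A2), $\omega\le(C/\delta)^\Lambda$. Since $\chi$ is 1-Lipschitz, there are $\omega'\in[\omega,\omega+\delta/4]\cap(\delta/4)\mathbb Z$ and $b\in(\pi/2)\mathbb Z$ with $E[\cos(\omega's+b)]\ge\delta/2$. The function $\varphi(y)=(\delta/2)\sin(\omega'y+b)$ then has $G_{1/\omega'}\ge\delta^2/4$.

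Rescale these functions by (2.4), and regard each as a learner that ignores its data. Their number is polynomial in $1/\delta$. Theorem 2 gives crosstalk $\varepsilon\le1/10$ from $Cn\log n$ observations, where

$$n=\big\lceil4\delta^{-2}\max\{1,(\Omega\varepsilon)^{-2}\}\big\rceil.$$

No density is estimated, and $n$ can be far below the parametric order $\varepsilon^{-2}$.

### D. Sharpness

*Theorem 5:* Let $\Lambda$ be sufficiently large. Each bound in (5.1) is attained within a constant factor along a sequence of problems with $n^*\to\infty$.

*Proof:* In both examples, $\mathcal R_i=\{r\}$ and $\varepsilon_i=\varepsilon$ for all $i$.

For the lower bound, fix $r\in\mathcal P$ with finite Fisher information $I_r$, and let $\varepsilon\to0$. Integration by parts gives $G_\varepsilon\le\varepsilon^2I_r$, so $n^*\ge1/(I_r\varepsilon^2)$. Lemma 2 gives $N(\mathcal R,\boldsymbol\varepsilon)\le C/\varepsilon^2\le CI_rn^*$.

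For the upper bound, let $r_0$ be the density of the sum of three independent variables, two uniform on $[-1,1]$ and one centered normal with variance $1/3$. Its characteristic function $(\sin\omega/\omega)^2e^{-\omega^2/6}$ has double zeros at the nonzero multiples of $\pi$. For a large such multiple $\omega$, put

$$\delta=\omega^{-1/2},\qquad\varepsilon=1/\omega,\qquad r(s)=r_0(s)(1+\delta\sin\omega s).$$

Symmetry and the double zeros show that $r$ is a density with mean zero and the same second and fourth moments as $r_0$. They also give $E[\sin\omega s]=\delta/2$. Moreover,

$$\|r(\cdot-u)-r\|_1\le C|u|+\delta\min(2,\omega|u|)\le C|u|+\sqrt{2|u|}.$$

Conditions (A3) and (A4) are inherited from $r_0$ for small $\delta$. Thus all these densities lie in $\mathcal P$ for one fixed $\Lambda$.

The function $\varphi(y)=-(\delta/2)\cos\omega y$ has $G_\varepsilon=\delta^2/4$. Hence $n^*\le\lceil4/\delta^2\rceil$.

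Now consider $A_\theta$ for $\theta\in3\varepsilon\mathbb Z\cap[0,\delta]$. There are at least $1/(3\delta)$ such values, and by (2.1) an accurate estimate identifies the true one.

Since $r_0$ is a convolution with a normal density of variance $1/3$, the function $\log r_0(s)+3s^2/2$ is convex. Using $E[s_2]=0$, we find that the Kullback–Leibler divergence of the law of $A_\theta\boldsymbol s$ from $r_0\otimes r\otimes\cdots\otimes r$ is

$$E\Big[\log\frac{r(s_1)}{r_0(s_1+\theta s_2)}\Big]\le E[\delta\sin\omega s_1]+\tfrac32\theta^2\le2\delta^2.$$

Fano's inequality now gives

$$\tfrac34\log\frac1{3\delta}\le2\delta^2N(\mathcal R,\boldsymbol\varepsilon)+\log2.$$

For small $\delta$, it follows that $N(\mathcal R,\boldsymbol\varepsilon)\ge c\delta^{-2}\log(1/\delta)\ge cn^*\log n^*$. The upper bound in (5.1) shows that $n^*\to\infty$. ∎

## VI. Conclusions

For a fixed number of sources satisfying (A1)–(A4), blind separation with crosstalk $\varepsilon$ is as hard as learning, for each source, one nonlinearity with gain $G_\varepsilon\ge1/n$. This holds for every choice of source classes, within a logarithmic factor that cannot be removed. Every estimator thus yields an admissible estimating function whose sandwich variance is at most of the order of that estimator's squared error. As consequences, adaptation and valid error bounds cost only a logarithmic factor.

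The results concern orders of sample size, with constants depending on $m$ and $\Lambda$. They do not give exact efficiency constants or a fast algorithm. The estimator of Section IV uses the learned nonlinearities through the tests (4.7) and (4.8). We do not claim that an arbitrary root of the admissible estimating equation has the same accuracy.

## References

[1] S. Amari and J.-F. Cardoso, "Blind source separation—Semiparametric statistical approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 2692–2700, 1997.

[2] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[3] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: $\rho$-estimation," *Invent. Math.*, vol. 207, pp. 425–517, 2017.

[4] A. Chen and P. J. Bickel, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, pp. 2825–2855, 2006.

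[5] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730, 2025.

[6] D. D. Cox, "A penalty method for nonparametric estimation of the logarithmic derivative of a density function," *Ann. Inst. Statist. Math.*, vol. 37, pp. 271–288, 1985.

[7] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," arXiv:2306.11085, 2023.

[8] S. Gupta, J. C. H. Lee, and E. Price, "Finite-sample symmetric mean estimation with Fisher information rate," in *Proc. COLT*, 2023.

[9] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

[10] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, vol. 6, pp. 695–709, 2005.

[11] C. Jutten and J. Hérault, "Blind separation of sources, Part I," *Signal Process.*, vol. 24, pp. 1–10, 1991.

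[12] D. P. Kingma and Y. LeCun, "Regularized estimation of image statistics by score matching," in *Advances in Neural Information Processing Systems*, vol. 23, 2010.

[13] C. Marcussen, A. Putterman, and S. Vadhan, "Characterizing the distinguishability of product distributions through multicalibration," preprint, 2024.

[14] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Proc. COLT*, 2009.

[15] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 1712–1725, 1997.

[16] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, pp. 573–577, 1993.

[17] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.

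[18] A. C. Yao, "Theory and applications of trapdoor functions," in *Proc. FOCS*, 1982, pp. 80–91.

[19] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Process.*, vol. 80, pp. 897–902, 2000.
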